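# Critical finite size scaling of the zero temperature Gaussian random field Ising model on Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground state of the Ising ferromagnet in a Gaussian random field on an Erdős–Rényi graph with $N$ vertices and any fixed mean degree $z>1$. We prove that the cavity equation has a unique solution exactly when the stability eigenvalue $\Lambda$ of a symmetric solution is at most one, so that order sets in continuously. We then obtain the scaling limit in the critical window $\Lambda-1=O(N^{-1/3})$. The magnetization, multiplied by $N^{1/6}$, converges in law to the global minimizer of a quartic Landau potential in a single Gaussian field. The mean energy density has a correction of order $N^{-2/3}$. All coefficients are explicit in terms of the cavity solution. At criticality the Binder cumulant converges to $0.8547\ldots$ for every $z>1$.

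## I. Introduction

The transition of a ferromagnet in a random field is believed to be governed by a zero temperature fixed point [3]. Its perturbative description is the stochastic equation of Parisi and Sourlas [2], which does not say what to do when the equation has several solutions. Ferrari, Lucibello, Morone, Parisi, Ricci-Tersenghi and Rizzo [1] proposed to start instead from the zero temperature model on a sparse random graph, where the local mean field equations already have many solutions. This proposal led to the loop expansion of [4].

Using replicas and the cavity method, Ref. [1] found a $1/N$ correction to the energy density with a simple pole at the critical point. It inferred, and checked numerically at $z=4$, that the critical window has width $N^{-1/3}$. Inside the window the energy correction should be of order $N^{-2/3}$ and the squared magnetization of order $N^{-1/3}$. Here we prove these exponents, measuring the window by the stability eigenvalue, and we compute the scaling functions.

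Three obstacles have to be overcome.

- The order of the transition has to be established. The Griffiths–Hurst–Sherman inequality does not apply to fields of both signs, and bimodal fields give a first order transition already on the complete graph [5]. At fixed $z$ there is no small parameter.
- The cavity method neglects correlations whose sum diverges at the critical point.
- On the ordered side of the window the limiting equation of state can have three solutions. One must find which of them the ground state follows.

The random field model on the Bethe lattice has been studied by expansions and numerical methods [4,6]. An $N^{-1/2}$ correction in its ordered phase was computed with replicas in [7]. The closest rigorous results concern two simpler models. Amaro de Matos and Perez [8] determined the critical fluctuations of the random field Curie–Weiss model, which reduces exactly to a sum of independent variables. For the ferromagnet without random fields on sparse graphs, the free energy [9], the critical exponents [10] and the free energy fluctuations [11] are known, and Prodromidis and Sly [12] recently found the critical law of the magnetization. To our knowledge, neither the continuity of the transition nor a critical scaling limit has been proved for the Gaussian random field model on a sparse random graph.

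We borrow several ideas. Our bound on the effect of removing a vertex is a finite difference form of the Schwartz–Soffer inequality [13]. It is combined with monotonicity, as in the proofs that the model has no glassy phase [14,15]. The interpolation between edges and cavity fields is that of [16], and Stein's method was applied to mean field disordered systems in [17].

Section II defines the model and states the results. Section III treats the cavity equation. Section IV bounds the error of the cavity method up to and inside the window, and Section V identifies the limit. Two computations are deferred to the appendices.

## II. The model

Fix $z>1$ and join each pair of $N$ vertices independently with probability $z/N$. Let $\xi_i$ be independent standard Gaussians, $J>0$ the coupling and $H$ a uniform field. Minus the ground state energy is

$$F(H)=\max_{\sigma\in\{\pm1\}^N}\Big\{J\sum_{\text{edges }ij}\sigma_i\sigma_j+\sum_i(\xi_i+H)\sigma_i\Big\}.\tag{1}$$

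Set $e_N(H)=-\mathbb E F(H)/N$. Let $m(H)=N^{-1}\sum_i\sigma_i$ in the ground state, which is almost surely unique for each $H$.

### A. The cavity solution

Write $[y]=\max(-J,\min(J,y))$ and $I=(-J,J)$. For a law $\nu$ on $\mathbb R$, let $T\nu$ be the law of

$$\xi+\sum_{l=1}^{d}[h_l],\qquad \xi\sim\mathcal N(0,1),\quad d\sim\mathrm{Poisson}(z),\quad h_l\sim\nu,\tag{2}$$

with all variables independent. The cavity equation is $T\nu=\nu$.

The map $T$ depends only on the clipped law. It is weakly continuous, preserves stochastic order and commutes with reflection. It therefore has a symmetric fixed point, by the Schauder–Tychonoff theorem. The iterates of the point mass at $J$ converge to a largest fixed point $P_+$, whose reflection $P_-$ is the smallest.

Let $P$ be a symmetric fixed point with density $p$, and let $h,h'\sim P$ be independent. With $\hat f(k)=\int e^{ikx}f(x)\,dx$,

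$$0<\hat p(k)=\exp\{-k^2/2-z\,\mathbb E(1-\cos k[h])\}\le e^{-k^2/2}.\tag{3}$$

Functions on $I$ are extended by zero. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(I)$, and $|\cdot|_1$ to $L^1(I)$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm.

The linearization of $T$ at $P$ is

$$(Kf)(x)=z\int_I p(x-y)f(y)\,dy,\qquad x\in I.\tag{4}$$

This operator is compact, self-adjoint and positive semidefinite, and its kernel is strictly positive. Its top eigenvalue $\Lambda$ is therefore simple. The normalized positive eigenfunction $g$ is even, smooth and bounded away from zero on $I$. The number $\Lambda$ plays the role of $z\lambda$ in [1]. We call $J$ *subcritical* if some symmetric fixed point has $\Lambda<1$, and *critical* if one has $\Lambda=1$.

The Bethe energy of $P$ is

$$e_0=-\mathbb E|h|-z\big(J-\mathbb E|[h]|\big)+\frac z2\,\mathbb EW(h,h'),\qquad W(a,b)=J-2\min(|a|,|b|,J)\mathbf 1_{ab<0}.\tag{5}$$

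Let $\omega$ be the restriction to $I$ of the odd function $-z^2(p*g*g)'$. For $t\in[0,1]$ put

$$c_t=\frac{t^4}{2}\langle\omega,(1-tK)^{-1}\omega\rangle+\frac{t^3z^3}{12\pi}\int k^2\hat p(k)\hat g(k)^4\,dk.\tag{6}$$

The inverse is taken on odd functions, where it is positive at and near any coupling with $\Lambda\le1$. At a critical coupling we define three positive constants:

$$\alpha=\frac{z}{2g(0)^2},\qquad \gamma=\frac{z\,c_1}{8g(0)^4},\qquad \kappa=4z\int_0^J\!\!\int_0^J g(x)g(y)\,\mathbb P(h>x+y)\,dx\,dy.\tag{7}$$

Finally let

$$V_\tau(y)=\max_{\mu\in\mathbb R}\Big\{y\mu+\frac{\alpha\tau}{2}\mu^2-\frac\gamma4\mu^4\Big\},\tag{8}$$

and let $M_\tau(y)$ be the maximizer, which is unique for $y\ne0$.

### B. Results

**Theorem 1.** *Let $z>1$.*

*(a) A symmetric fixed point is the only fixed point of $T$ if and only if it has $\Lambda\le1$.*

*(b) There is a critical coupling $J_c\in(0,\infty)$ such that every $J<J_c$ is subcritical. Near any subcritical or critical coupling, the symmetric fixed point is unique and smooth in $J$. As $J$ tends to such a coupling, all fixed points converge to the symmetric one.*

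*(c) If $z\ge\pi$, then $d\Lambda/dJ>0$ at $J_c$, and no $J>J_c$ is subcritical or critical.*

**Theorem 2.** *Let $z>1$. Uniformly on compact sets of subcritical or critical couplings,*

$$|e_N(0)-e_0|\le\frac{C}{N\max(1-\Lambda,N^{-1/3})},\qquad \mathbb E\,m(0)^2\le\frac{C}{N\max(1-\Lambda,N^{-1/3})^2}.$$

**Theorem 3.** *Let $z>1$. Let $J_N$ tend to a critical coupling, with $N^{1/3}(\Lambda(J_N)-1)\to\tau\in\mathbb R$. Let $\zeta\sim\mathcal N(0,\alpha\kappa)$. Then, in law for locally uniform convergence in $x$,*

$$N^{-1/3}\big(F(xN^{-1/2})-F(0)\big)\ \Longrightarrow\ V_\tau(x+\zeta)-V_\tau(\zeta).$$

*Moreover, for every $x\in\mathbb R$,*

$$\boxed{\;N^{1/6}m(xN^{-1/2})\Longrightarrow M_\tau(x+\zeta),\qquad N^{2/3}\big(e_N(xN^{-1/2})-e_0(J_N)\big)\to-\mathbb E\,V_\tau(x+\zeta).\;}\tag{9}$$

*The first limit in (9) holds jointly for finitely many $x$, with convergence of absolute moments of order less than six.*

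At a critical coupling and $H=0$, Theorem 3 gives

$$N^{1/6}m\Longrightarrow(\zeta/\gamma)^{1/3},\qquad e_N-e_0\sim-\tfrac34\gamma^{-1/3}\,\mathbb E|\zeta|^{4/3}\,N^{-2/3}.$$

The Binder cumulant used in [1] then has a limit that does not depend on $z$:

$$\frac32\Big[1-\frac{\mathbb Em^4}{3(\mathbb Em^2)^2}\Big]\ \longrightarrow\ \frac32-\frac{\sqrt\pi\,\Gamma(7/6)}{2\,\Gamma(5/6)^2}=0.8547\ldots\tag{10}$$

For $z\ge\pi$, which includes the case simulated in [1], the window is $J-J_c=O(N^{-1/3})$. For $1<z<\pi$ we do not exclude further critical couplings or a vanishing slope of $\Lambda$. Theorem 3 applies at every critical coupling in either case.

## III. Locating the transition with Fourier analysis

### A. The cavity map in terms of tails

Call a function $v$ on $I$ *admissible* if $v(x)=\nu(x,\infty)-P(x,\infty)$ for some law $\nu$. For $x\in\mathbb R$ put

$$\Psi(v,H)(x)=T\nu(x-H,\infty)-P(x,\infty).$$

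The characteristic functions of the clipped laws of $\nu$ and $P$ differ by $ik\hat v(k)$. Hence

$$\widehat{\Psi(v,H)}(k)=\hat p(k)\,\frac{e^{izk\hat v(k)+ikH}-1}{ik}.\tag{11}$$

By (3), this formula defines a smooth map from $L^1(I)\times\mathbb R$ to $C_b^1(\mathbb R)$, with derivatives bounded on bounded sets. For admissible $v$ and bounded $H$, uniformly on $I$,

$$\Psi(v,H)=Kv+Hp-\frac{z^2}{2}(p*v*v)'+\frac{z^3}{6}(p*v*v*v)''+O\big(\|v\|^4+|H|\|v\|+H^2\big).\tag{12}$$

### B. Proof of Theorem 1(a)

Suppose $\Lambda>1$. For small $\eta>0$ the function $\eta g$ is admissible, and $\Psi(\eta g,0)\ge\eta g$ on $I$ by (12). Its iterates increase to a fixed point different from $P$.

Now suppose $\Lambda\le1$. It suffices to show that $P_+=P$. If not, the function $v\ge0$ associated with $P_+$ is nonzero and satisfies $v=\Psi(v,0)$ on $I$. Split $v=v_e+v_o$ into even and odd parts, and set

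$$Z=X+iB=izk\hat v,\qquad X=izk\hat v_o,\qquad B=zk\hat v_e,\qquad d\lambda=\frac{\hat p(k)\,dk}{2\pi zk^2}.$$

Both $X$ and $B$ are real. We pair the fixed point equation with $v_e$ and with $v_o$. Plancherel's identity gives

$$\|v_e\|^2=\int Be^X\sin B\,d\lambda,\qquad \|v_o\|^2=\int X(e^X\cos B-1)\,d\lambda.\tag{13}$$

Let $\tilde p$ be the density of $\int_0^1T(sP_++(1-s)P_-)\,ds$. It is even and strictly positive, and its transform is $\hat p\,e^X\sin B/B$. Let $\tilde K$ be the operator (4) with $\tilde p$ in place of $p$. The even part of the fixed point equation reads $\tilde Kv_e=v_e$.

Since $v_e\ge0$ is nonzero, it is not orthogonal to the positive top eigenfunction of $\tilde K$. The top eigenvalue of $\tilde K$ is therefore one. From $K\le1$ and $\tilde K\le1$ we obtain

$$\|v_e\|^2\ge\int B^2d\lambda,\qquad \|v_o\|^2\ge\int X^2d\lambda,\qquad \|v_o\|^2\ge\int X^2e^X\frac{\sin B}{B}\,d\lambda.\tag{14}$$

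Add these three inequalities and substitute (13). The result is $\int\Omega\,d\lambda\le0$, where

$$\Omega=B^2+X^2+2X+e^X\Big[(X^2-B^2)\frac{\sin B}{B}-2X\cos B\Big]=|Z|^4\int_0^1(1-s)e^{sX}\,\frac{\sin sB}{B}\,ds.\tag{15}$$

The two expressions agree because both equal $\mathrm{Im}\{(e^Z-1-Z)\bar Z^2\}/B$. Values at $B=0$ are defined by continuity.

The function $Z$ is analytic in $k$ and not identically zero, so $Z\neq0$ almost everywhere. Also $|B|=z\,|\int\sin(k[y])\,P_+(dy)|\le z$. If $z\le\pi$, the integral in (15) thus shows that $\Omega>0$ almost everywhere. Appendix A proves the same for $z>\pi$. This contradicts $\int\Omega\,d\lambda\le0$. ∎

### C. Proof of Theorem 1(b)

Limits of fixed points are fixed points. Hence the couplings with $\Lambda\le1$ form a closed subset of $(0,\infty)$. By compactness and part (a), all fixed points converge to $P$ as $J$ tends to one of these couplings.

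After rescaling, a change of $J$ is a change of the variance of $\xi$ on a fixed interval $I$. Symmetric fixed points correspond to odd $v$, and $1-K$ is invertible on odd functions. The implicit function theorem now gives uniqueness and smoothness of the symmetric fixed point nearby. In particular the subcritical set is open. It contains all small $J$, because $\Lambda\le2zJ/\sqrt{2\pi}$.

Large couplings are not subcritical. Indeed, since $z>1$, we can choose $b\in(0,1)$ and $s>0$ such that $e^{s^2/2-z(1-b)}+e^{-sJ}\le b$ for all large $J$. As $e^{-s[y]}\le e^{-sy}+e^{-sJ}$, the map $T$ preserves the inequality $\int e^{-s[y]}\nu(dy)\le b$. The point mass at $J$ satisfies it, and hence so does $P_+$. No symmetric law does, so the fixed point is not unique.

The infimum of the couplings that are not subcritical is therefore a critical coupling $J_c\in(0,\infty)$. ∎

Part (c) is proved in Appendix A.

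## IV. Controlling the cavity method at finite size

We embed (1) in a family indexed by $t\in[0,1]$. Edges are present with probability $tz/N$. The field at vertex $i$ is

$$b_i=\xi_i+H+\sum_{l=1}^{d_i}[h_{il}],$$

with independent $d_i\sim\mathrm{Poisson}((1-t)z)$ and $h_{il}\sim P$. The original model is $t=1$.

From now on $J$ lies in a compact set on which the symmetric fixed point is unique. For a fixed $A$ we assume

$$\Lambda\le1+AN^{-1/3},\qquad |H|\le AN^{-1/2},$$

and we take $N$ large. Constants in $\lesssim$ and $O(\cdot)$ are uniform in $N,J,t,H$. Put

$$\theta=1-t\Lambda,\qquad \varepsilon=\frac{N^{-1/2}}{\max(\theta,N^{-1/3})}.$$

The local field $h_i$ is half the difference between the maxima constrained to $\sigma_i=+1$ and to $\sigma_i=-1$. The function being maximized is supermodular, and partial maximization preserves supermodularity [18]. Hence *every $h_i$ is nondecreasing in every $b_j$*.

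Our order parameter is the random admissible function

$$v(x)=\frac1N\sum_i\mathbf 1_{h_i>x}-\mathbb P(h>x),$$

for which $m=2v(0)$. For any admissible $v$ we define

$$\phi=\langle g,v\rangle,\qquad w=v-\phi g,\qquad R=v-\Psi(tv,H)\ \text{ on }I.$$

Thus $\phi$ is the critical mode, and $R$ is the error in the cavity equation.

### A. The Landau expansion

Let $a=\langle g,p\rangle=\Lambda g(0)/z$ and $\chi=(1-tK)^{-1}\omega$. The function $\chi$ is bounded.

**Lemma 4.** *The following hold for admissible $v$.*

*(i) For each $\eta>0$ there is $c(\eta)>0$ such that, for large $N$, $\|v\|\ge\eta$ implies $\|R\|\ge c(\eta)$.*

*(ii) $\|w\|\lesssim\phi^2+\|R\|+|H|$.*

*(iii) We have*

$$\theta\phi+c_t\phi^3-aH=\langle g-t^2\phi\chi,R\rangle+O\big(\phi^4+\|R\|^2+|H||\phi|+H^2\big).\tag{16}$$

*Proof.* If (i) fails, compactness gives a coupling with $\Lambda\le1$ and a law $\nu\ne P$ with $\nu=T(t\nu+(1-t)P)$. By induction $\nu$ lies between the iterates under $T$ of the point masses at $-J$ and $J$. Hence $P_-\le\nu\le P_+$, contrary to Theorem 1(a).

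The operator $1-tK$ has a uniformly bounded inverse on $g^\perp$. So (12) gives $\|w\|\lesssim\|R\|+|H|+\phi^2+\|w\|^2$. This proves (ii) for small $\|v\|$, and (i) covers the remaining case.

For (iii) we use $\langle g,\omega\rangle=0$ and $z^2\langle g,(p*g*w)'\rangle=\langle\omega,w\rangle$. By (12) and (ii), up to the error in (16),

$$\langle g,R\rangle=\theta\phi-aH+t^2\phi\langle\omega,w\rangle+\phi^3\,\frac{t^3z^3}{12\pi}\int k^2\hat p\,\hat g^4\,dk,$$

$$\phi\langle\chi,R\rangle=\phi\langle\omega,w\rangle-\frac{t^2}{2}\phi^3\langle\chi,\omega\rangle.$$

Subtract $t^2$ times the second line from the first. ∎

### B. Removing a vertex

A superscript $\circ$ denotes a quantity in the system with vertex $N$ deleted. Let $\mathbb E^\circ$ be expectation conditional on that system. Let $S$ be the set of neighbours of $N$, which is independent of it. A superscript $\pm$ denotes the deleted system with $\pm J$ added to the fields on $S$.

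Both $h_j$ and $h_j^\circ$ lie in $[h_j^-,h_j^+]$, by monotonicity. Set

$$\delta_x=v^+(x)-v^-(x)+N^{-1},\qquad \delta=\phi^+-\phi^-+N^{-1}.$$

Then $|v(x)-v^\circ(x)|\le\delta_x$. Since $g$ is bounded below, also $|v-v^\circ|_1\lesssim\delta$.

After averaging over $S$, the shifted disorder has density

$$L_\pm=\prod_{j<N}\Big(1+\frac{tz}{N}\big(e^{\pm J\xi_j-J^2/2}-1\big)\Big)$$

with respect to the unshifted disorder. We have $\mathbb EL_\pm^2=1+O(1/N)$. Every observable $Q$ therefore satisfies $|\mathbb EQ^+-\mathbb EQ^-|\lesssim N^{-1/2}\|Q^\circ\|_2$.

We apply this to $\phi$ and $\phi^3$, using $y^3-x^3\ge(y-x)(x^2+y^2)/2$ for $y\ge x$. The event $S=\emptyset$ has probability bounded below, so $\|\phi^\circ\|_q\lesssim\|\phi\|_q+1/N$. We obtain

$$\begin{aligned}\mathbb E\delta&\lesssim\beta_2:=N^{-1/2}\|\phi\|_2+N^{-1},\\ \mathbb E\big[((\phi^\circ)^2+\delta^2)\,\delta\big]&\lesssim\beta_6:=N^{-1/2}\|\phi\|_6^3+N^{-1}.\end{aligned}\tag{17}$$

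The same bounds hold with $(v(x),\delta_x)$ in place of $(\phi,\delta)$.

Put $u_j=[h_j^\circ]$. The cavity predictions for $h_N$ and for $F-F^\circ$ are

$$\tilde h=b_N+\sum_{j\in S}u_j,\qquad D=|\tilde h|+\sum_{j\in S}(J-|u_j|).$$

To bound their error, fix $\sigma_N$ and add the fields $J\sigma_N$ to the vertices of $S$ one at a time. The step at $j$ changes the maximum by

$$|y+J\sigma_N|-|y|=\sigma_N[y]+J-|[y]|,$$

where $y$ is the current local field at $j$. Both $[y]$ and $u_j$ lie between the two clipped local fields at $j$ obtained by adding $\pm J$ on $S\setminus\{j\}$.

Let $\mathcal E$ be the sum over $j\in S$ of the lengths of these intervals. The $j$th length is independent of the event $j\in S$, and it is at most $[h_j^+]-[h_j^-]$. The average of the latter over $j<N$ is $|v^+-v^-|_1$. Therefore

$$|h_N-\tilde h|\le2\mathcal E,\qquad |F-F^\circ-D|\le2\mathcal E,\qquad \mathbb E^\circ\mathcal E\lesssim\mathbb E^\circ\delta.\tag{18}$$

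**Lemma 5.** *Let $r(x)=\mathbf 1_{h_N>x}-\mathbb P(h>x)-\Psi(tv,H)(x)$, so that $|r|\le1$. Let $Q$ be bounded and invariant under relabelling of the vertices. Let $Q^\circ$ be any bounded function of the deleted system. Then*

$$\mathbb E[QR(x)]=\mathbb E[(Q-Q^\circ)r(x)]+O\big(\mathbb E[|Q^\circ|\delta]\big).\tag{19}$$

*Proof.* Exchangeability gives $\mathbb E[QR(x)]=\mathbb E[Qr(x)]$. It thus suffices to show that $|\mathbb E^\circ r(x)|\lesssim\mathbb E^\circ\delta$.

The difference $h_N-\tilde h$ does not depend on $\xi_N$. Integrating over $\xi_N$, we may replace $h_N$ by $\tilde h$ at a cost $O(\mathbb E^\circ\mathcal E)$. Poisson approximation of $S$ gives

$$\mathbb P^\circ(\tilde h>x)=\mathbb P(h>x)+\Psi(tv^\circ,H)(x)+O(1/N).$$

Finally $|\Psi(tv,H)-\Psi(tv^\circ,H)|\lesssim\delta$. ∎

### C. The size of the fluctuations

**Lemma 6.** *We have*

$$\|\phi\|_2+\|m\|_2\lesssim\varepsilon,\qquad \|\phi\|_6+\|m\|_6\lesssim N^{-1/6},$$

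$$\mathbb E\big[\delta+\phi^4+\|R\|^2+\|w\|^2+(m-2t\Lambda g(0)\phi)^2\big]\lesssim\varepsilon N^{-1/2}.$$

*Proof.* Let $Q(v)$ be a uniformly bounded function on $I$ that depends on $v$ in a Lipschitz way for $|\cdot|_1$. Integrating (19) over $x$ and using (17) gives

$$|\mathbb E\langle Q,R\rangle|\lesssim\beta_2,\qquad \big|\mathbb E[\phi^3\langle Q,R\rangle]\big|+\big|\mathbb E[|\phi|^3\langle Q,R\rangle]\big|\lesssim\beta_6.\tag{20}$$

The choice $Q=R$ is allowed. It yields $\mathbb E\|R\|^2\lesssim\beta_2$ and $\mathbb E[|\phi|^3\|R\|^2]\lesssim\beta_6$.

We have $c_t\gtrsim1$ for $t\ge1/2$, and $\theta\ge1/3$ for $t\le1/2$. Since $\phi$ is bounded, there is $c>0$ with

$$\theta\phi^2+c_t\phi^4\ge\tfrac12\theta_+\phi^2+c\phi^4-\theta_-\phi^2,\qquad \theta_-\le AN^{-1/3}.$$

Lemma 4(i) also gives $|\phi|^5\le\eta\phi^4+C_\eta\|R\|^2$ and $|\phi|^7\le\eta\phi^6+C_\eta|\phi|^3\|R\|^2$ for every $\eta>0$.

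Multiply (16) by $\phi$, take expectations and choose $\eta$ small. This gives

$$\theta_+\|\phi\|_2^2+\|\phi\|_4^4\lesssim N^{-1/2}\|\phi\|_2+N^{-1}+\theta_-\|\phi\|_2^2.$$

Since $\|\phi\|_2\le\|\phi\|_4$, it follows that $\|\phi\|_2\lesssim\varepsilon$. The bounds on $\delta$, $\phi^4$, $\|R\|^2$ and $\|w\|^2$ follow in turn. Multiplying (16) by $\phi^3$ instead gives

$$\|\phi\|_6^6\lesssim\beta_6+\theta_-\mathbb E\phi^4\lesssim\beta_6,$$

so $\|\phi\|_6\lesssim N^{-1/6}$.

It remains to pass to point values. We have $|R(x)-R^\circ(x)|\lesssim d_x:=\delta_x+\delta$, and

$$v(x)=t\Lambda g(x)\phi+R(x)+O(\|w\|+\phi^2+|H|).\tag{21}$$

Taking $Q=R(0)$ in (19) gives $\mathbb ER(0)^2\lesssim N^{-1/2}(\|v(0)\|_2+\varepsilon)$. Together with (21), this proves the two second moment bounds involving $m$.

Taking $Q=R(x)^5$ gives $\mathbb ER(x)^6\lesssim\mathbb E[R(x)^4d_x+d_x^5]$. By Hölder's inequality and (17),

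$$\mathbb ER(x)^6\lesssim\mathbb Ed_x^3\lesssim N^{-1/2}\|v(x)\|_6^3+N^{-1}.$$

By (21) and Lemma 4(ii), the number $n=\sup_x\|v(x)\|_6$ then satisfies $n\lesssim N^{-1/6}+N^{-1/12}n^{1/2}$. Hence $n\lesssim N^{-1/6}$. ∎

## V. Computing the scaling limit

### A. The mean energy

Adding a coupling $J$ between $i$ and $j$ increases $F$ by exactly $W(h_i,h_j)$. This is clear if the two spins agree in the ground state.

Otherwise, say they are $(+,-)$, and let $E_{\sigma\sigma'}$ be the cost of imposing $(\sigma,\sigma')$. Supermodularity gives $E_{-+}\ge E_{++}+E_{--}$, so that $E_{--}=2|h_i|$ and $E_{++}=2|h_j|$. The increase is $J-\min(E_{++},E_{--},2J)=W(h_i,h_j)$.

Similarly, adding a field $[y]$ at $i$ increases $F$ by $W(h_i,y)-J+|[y]|$. Extend $W$ bilinearly to measures, and let $\nu_N$ be the empirical law of the $h_i$. Then

$$\frac{d}{dt}\mathbb EF=zN\,\mathbb E\Big[\tfrac12W(\nu_N,\nu_N)-W(\nu_N,P)+J-\mathbb E|[h]|\Big]+O(1).$$

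The error comes from diagonal terms and from pairs that are already joined.

With $s_a(x)=\mathbf 1_{a>x}-\mathbf 1_{x<0}$, we have $W(a,b)=J+2\int_Is_a(x)s_b(-x)\,dx$. Therefore

$$\tfrac12W(\nu_N-P,\nu_N-P)=\int_Iv(x)v(-x)\,dx=\phi^2+O(\|w\|^2).$$

At $t=0$ we have $\mathbb EF=N\,\mathbb E|h+H|=N\,\mathbb E|h|+O(1)$. Integration over $t$ gives

$$N\big(e_0-e_N(H)\big)=zN\int_0^1\mathbb E\big[\phi^2+O(\|w\|^2)\big]\,dt+O(1).\tag{22}$$

Since $\max(\theta,N^{-1/3})\gtrsim\max(1-t,1-\Lambda,N^{-1/3})$, Lemma 6 and (22) prove Theorem 2. They also show that the term containing $w$ in (22) is $O(\log N)$.

### B. The stochastic equation of state

Take $J_N$ as in Theorem 3. Fix $s\le\tau$ and set $t=1-(\tau-s)N^{-1/3}$. Then $N^{1/3}\theta\to-s$, and $\varepsilon$ is of order $N^{-1/6}$. Define

$$Y_N(x)=N^{-1/3}\big(F(xN^{-1/2})-F(0)\big),\qquad \mu_N(x)=Y_N'(x)=N^{1/6}m(xN^{-1/2}).$$

The functions $Y_N$ are convex, vanish at zero and have tight slopes. Along a subsequence they converge in law to a convex function $Y$.

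With $\bar\xi=N^{-1/2}\sum_i\xi_i$, a Gaussian shift gives, for $0<\eta\le1$,

$$\mathbb E[\mu_N(x+\eta)-\mu_N(x-\eta)]=2e^{-\eta^2/2}\,\mathbb E[\mu_N(x)\sinh(\eta\bar\xi)]\lesssim\eta.$$

Thus both one-sided difference quotients of $Y_N$ are within $O(\eta)$ of $\mu_N(x)$ in $L^1$. It follows that $Y$ is almost surely differentiable at each fixed $x$, and that $\mu_N(x)\Rightarrow\mu(x):=Y'(x)$ jointly with $Y_N$. By Lemma 6, $2g(0)N^{1/6}\phi$ has the same limit, and both sequences are bounded in $L^6$.

Put $G(y)=\int_0^{[y]}g$. The following lemma is proved in Appendix B.

**Lemma 7.** *In this window, for fields $H,H_1=O(N^{-1/2})$,*

$$\mathbb E^\circ\big[G(\tilde h(H))\,(D(H_1)-D(H))\big]=\kappa\big(\phi^\circ(H_1)-\phi^\circ(H)\big)+o(N^{-1/6})\quad\text{in }L^1.$$

Fix $x,x_1,\dots,x_n$, and put $H=xN^{-1/2}$ and $H_l=x_lN^{-1/2}$. Let $\psi$ be bounded, with bounded continuous first and second derivatives. We take

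$$Q=\psi(Y_N(x_1),\dots,Y_N(x_n)),$$

and define $Q^\circ$ by using $F^\circ$ in place of $F$.

The change of $F-F^\circ$ between the fields $0$ and $H_l$ is at most $|H_l|+2J|S|$. Taylor's formula and (18) therefore give

$$Q-Q^\circ=N^{-1/3}\sum_l(\partial_l\psi)^\circ\,\big(D(H_l)-D(0)\big)+O(N^{-2/3})\quad\text{in }L^1.\tag{23}$$

Let $\Xi$ be $N^{-1/2}$ plus the sum of $|v^\circ|_1$ over the fields $0,H,H_1,\dots,H_n$. It is bounded, and $\mathbb E\Xi^2\lesssim N^{-1/3}$. Since each $u_j$ is monotone in the field, $\mathbb E^\circ|D(H_l)-D(0)|\lesssim\Xi$. Hence

$$\mathbb E\big[|Q-Q^\circ|\,\Xi\big]\lesssim N^{-2/3}.$$

Now multiply (16) by $Q$ and take expectations. The remainder is $O(N^{-2/3})$ by Lemma 6. So is $\mathbb E[Q\phi\langle\chi,R\rangle]$, by Lemma 5 applied to $Q\phi$. For the term $\mathbb E[Q\langle g,R\rangle]$ we use Lemma 5 together with

$$\langle g,r\rangle=G(h_N)-\langle g,\Psi(tv,H)\rangle=G(\tilde h)+O(\mathcal E+\delta+\Xi).$$

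By (23) and Lemma 7, we obtain

$$\mathbb E\big[Q(\theta\phi+c_t\phi^3-aH)\big]=\kappa N^{-1/3}\sum_l\mathbb E\big[(\partial_l\psi)^\circ(\phi^\circ(H_l)-\phi^\circ(0))\big]+o(N^{-1/2}).$$

Multiply by $N^{1/2}/a$ and pass to the limit. With the constants (7),

$$\mathbb E\big[\psi\cdot(\gamma\mu(x)^3-\alpha s\mu(x)-x)\big]=\alpha\kappa\sum_l\mathbb E\big[\partial_l\psi\cdot(\mu(x_l)-\mu(0))\big].\tag{24}$$

The right side does not depend on $x$. The factor multiplying $\psi$ on the left is integrable and is a function of $Y$. Since $\psi$ and the $x_l$ are arbitrary, there is a single random variable $\zeta$ such that

$$\gamma\mu(x)^3-\alpha s\,\mu(x)=x+\zeta\quad\text{almost surely, for each }x.\tag{25}$$

We next show that $\zeta$ is Gaussian. Fix $y_0$ such that $\gamma\mu^3-\alpha s\mu=y$ has a single real root whenever $|y|>y_0$ and $s\le\tau$. Let $\bar M(y)$ be the largest root, and put $\Theta(y)=\int_y^{y+1}\bar M$. The function $\Theta$ is nondecreasing. On $(y_0,\infty)$ it is smooth with positive derivative. By (25),

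$$Y(x+1)-Y(x)\le\Theta(x+\zeta),\qquad\text{with equality if }x+\zeta>y_0.$$

Given $f\in C_c^\infty(\mathbb R)$, choose $x$ so large that $f$ is supported in $(y_0-x,\infty)$. Then $f(\zeta)$ is a smooth, compactly supported function of $Y(x+1)-Y(x)$. For this $\psi$, equation (24) reads $\mathbb E[\zeta f(\zeta)]=\alpha\kappa\,\mathbb Ef'(\zeta)$. Stein's characterization gives $\zeta\sim\mathcal N(0,\alpha\kappa)$.

### C. Selecting the ground state

For $s\le0$, equation (25) determines $\mu$. For $s>0$ it does not, and we use the energy (22). The key fact is that $M_s(y)$ has the sign of $y$ and has the largest modulus among the roots of the cubic.

Let $U_N(x)=N^{2/3}(e_0-e_N(xN^{-1/2}))$. Changing variables from $t$ to $s$ in (22) gives

$$U_N(x)=\frac\alpha2\int_{\tau-N^{1/3}}^{\tau}\mathbb E\big(2g(0)N^{1/6}\phi\big)^2\,ds+o(1).$$

By Lemma 6 the integrand is $O(\min(1,(\tau-s)^{-2}))$. By (25), its limit is $\mathbb EM_s(x+\zeta)^2$ for $s\le0$. For $0<s\le\tau$, each of its limit points is at most this value, and falls short of it by at most $C\,\mathbb P(|x+\zeta|\le y_0)$. On the other hand, differentiating (8) gives

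$$V_\tau(y)=\frac\alpha2\int_{-\infty}^\tau M_s(y)^2\,ds.$$

Now take $t=1$, and a subsequence along which $Y_N\Rightarrow Y$ and $U_N(0)$ converges. Then $U_N(x)\to U(x)=U(0)+\mathbb EY(x)$. By Fatou's lemma, the function $d(x)=U(x)-\mathbb EV_\tau(x+\zeta)$ satisfies

$$-C\,\mathbb P(|x+\zeta|\le y_0)\le d(x)\le0,\tag{26}$$

with $C$ independent of $x$.

Consider the random function $\rho(y)=\mu(y-\zeta)-M_\tau(y)$. By (25), almost everywhere it is bounded by a constant, vanishes for $|y|>y_0$, and satisfies $y\rho(y)\le0$. Also $d'(x)=\mathbb E\rho(x+\zeta)$ almost everywhere.

By truncation, (24) holds for $\psi=Y(L)-Y(-L)$:

$$\mathbb E\Big[\zeta\int_{-L}^L\mu(x)\,dx\Big]=\alpha\kappa\,\mathbb E[\mu(L)-\mu(-L)].$$

Gaussian integration by parts gives the same identity with $M_\tau(x+\zeta)$ in place of $\mu(x)$. Subtracting and letting $L\to\infty$ yields $\mathbb E[\zeta\int\rho]=0$. Using (26) to integrate by parts, we conclude that

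$$0\le-\int d(x)\,dx=\int x\,d'(x)\,dx=\mathbb E\int(y-\zeta)\rho(y)\,dy=\mathbb E\int y\rho(y)\,dy\le0.$$

Hence $\rho=0$ almost everywhere, and the continuous function $d$ vanishes.

Every subsequential limit is therefore $Y(x)=V_\tau(x+\zeta)-V_\tau(\zeta)$, with $U(x)=\mathbb EV_\tau(x+\zeta)$. Convergence of the moments follows from Lemma 6. This proves Theorem 3. ∎

## VI. Summary and Conclusions

For Gaussian fields at zero temperature, the transition on Erdős–Rényi graphs is continuous at every mean degree $z>1$. In the critical window, the randomness of the graph and of the fields reduces to one Gaussian variable. The magnetization solves (25), which is the Parisi–Sourlas equation in zero dimensions. When that equation has several solutions, the ground state follows the one of lowest Landau energy.

The scaling function in (9) has the asymptotics expected from the neighbouring regimes. As $\tau\to-\infty$,

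$$\mathbb EV_\tau(\zeta)\sim\frac{\kappa}{2|\tau|},$$

which corresponds to the simple pole found in [1]. As $\tau\to+\infty$,

$$\mathbb EV_\tau(\zeta)=\frac{\alpha^2\tau^2}{4\gamma}+\alpha\sqrt{\frac{2\kappa\tau}{\pi\gamma}}+o(1),$$

and the second term corresponds to the $N^{-1/2}$ correction of [1,7].

We have not proved the loop series of [1] for the exact $1/N$ coefficient, nor treated a fixed coupling in the ordered phase. The uniqueness argument uses both Poisson degrees and zero temperature. Its extension to regular graphs and to positive temperature remains open.

## Appendix A: Estimates for $z\ge\pi$

Throughout this appendix, $\Lambda\le1$.

**A bound on the coupling.** By (3), $\hat p(k)\ge e^{-(1+zJ^2)k^2/2}$. Testing $K$ on the constant function gives

$$\Lambda\ge z\,\mathbb E\Big(1-\frac{|\xi|}{r}\Big)_+\ge\frac{zr}{\sqrt{2\pi}}\Big(1-\frac{r^2}{12}\Big),\qquad r=\frac{2J}{\sqrt{1+zJ^2}}.$$

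The middle expression increases with $J$. The last one increases with $z$ at fixed $zJ$. It equals $1.030\ldots$ at $(z,zJ)=(\pi,2.2)$, and $1.020\ldots$ at $(3\pi/2,1.65)$. Hence

$$zJ<2.2\ \text{ for }z\ge\pi,\qquad zJ<1.65\ \text{ for }z\ge3\pi/2.\tag{A1}$$

**Positivity of $\Omega$.** Let $p_+$ be the density of $P_+$. Then $|p_+-p|\le(2\pi)^{-1/2}$, and

$$X=z\int_I(\cos ku-\cos kJ)(p_+-p)(u)\,du.$$

The mean of $(\cos ku-\cos kJ)^2$ over $I$ is

$$\frac12+\cos^2kJ-\frac32\cdot\frac{\sin2kJ}{2kJ}\le\frac{15}{8},$$

since $\sin y/y\ge-1/4$. The Cauchy–Schwarz inequality gives $|X|\le1.1\,zJ$. By (A1), $|X|<\pi$ for $z\ge\pi$, and $|X|<\log2\pi$ for $z\ge3\pi/2$. Recall also that $|B|\le z$.

Suppose $Z\ne0$. If $|B|\le\pi$, the integral in (15) is positive. If $X\le0$, it is positive after an integration by parts, because $(1-s)e^{sX}$ decreases strictly to zero. For $X>0$ and $|B|>\pi$ we use the first expression in (15).

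- If $\pi<|B|\le3\pi/2$, then $X<|B|$ and the square bracket is nonnegative.
- If $3\pi/2<|B|\le2\pi$, then $X<\log2\pi$ and the bracket is at least $-2X$. So $\Omega\ge B^2-2X(e^X-1)>22.2-19.5>0$.
- If $|B|>2\pi$, then $e^X<|B|$. The bracket equals $\mathrm{Im}(e^{iB}\bar Z^2)/B$, so its modulus is at most $|Z|^2/|B|$. Hence $\Omega\ge2X>0$.

This completes the proof of Theorem 1(a).

**Proof of Theorem 1(c).** Keep $J$ fixed and give $\xi$ variance $q$, which is equivalent to using the coupling $J/\sqrt q$. A dot denotes $\partial_q$ at $q=1$. We have $\hat p=e^{-qk^2/2-L(k)}$, where

$$L(k)=z\int_0^Jk\sin(kx)\,\mathbb P(|h|>x)\,dx,\qquad \mathbb P(|h|>x)=1-\frac1\pi\int\hat p(k)\frac{\sin kx}{k}\,dk.$$

Let $b=\sup_k|\dot L(k)|/k^2$, which is finite. The two formulas, together with (3) and (A1), give

$$b\le\sqrt{\frac2\pi}\,\frac{zJ^3}{3}\Big(\frac12+b\Big)\le0.3\Big(\frac12+b\Big).$$

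So $b<1/2$, and $\dot{\hat p}(k)<0$ for $k\neq0$. It follows that $\dot\Lambda=\frac z{2\pi}\int\dot{\hat p}\,\hat g^2<0$.

Thus $d\Lambda/dJ>0$ at every coupling with $\Lambda\le1$. The set of these couplings is closed and contains a left neighbourhood of each of its points. It is therefore an interval starting at zero, on which $\Lambda$ increases strictly. This interval is $(0,J_c]$. ∎

## Appendix B: Response to a small change of field

We prove Lemma 7. Let $u_j$ and $\tilde h$ be evaluated at $H$, and put $\Delta_j=u_j(H_1)-u_j$. All the $\Delta_j$ have the same sign. Write $\mathrm{av}$ for the average over $j<N$, and set

$$\Xi=|v^\circ(H)|_1+|v^\circ(H_1)|_1+N^{-1/2}.$$

Then $\mathrm{av}|\Delta_j|\le\Xi$ and $\mathbb E\Xi^2\lesssim\varepsilon^2$. Poisson approximation and (11) give the following fact.

$(*)$ Given the deleted system and the event $j\in S$, the density and the tail function of $\tilde h-u_j$ are uniformly within $O(\Xi)$ of those of $P$.

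**Step 1: $\mathbb E\,\mathrm{av}\,\Delta_j^2=o(\varepsilon)$.** For this step we may assume $H<H_1$. Fix a small $\eta>0$. Let $\Lambda_\eta$ and $g_\eta$ be the top eigenvalue and positive normalized eigenfunction of (4) with $I$ replaced by $(-J,J-\eta)$. Since $g>0$ on $I$ and $\Lambda\to1$, we have $\limsup_N\Lambda_\eta<1$. Define

$$\ell(y,y_1)=\int g_\eta(x)\mathbf 1_{y<x<y_1-\eta}\,dx,\qquad \mathcal L=\mathbb E\,\mathrm{av}\,\ell(u_j,u_j+\Delta_j).$$

The function $\ell$ is Lipschitz, depends only on $[y]$ and $[y_1]$, and is comparable to $([y_1]-[y]-\eta)_+$.

At each field, $\mathrm{av}|[h_j]-u_j|\lesssim\delta$. Exchangeability and (18) therefore give

$$\mathcal L=\mathbb E\,\ell(\tilde h,\tilde h+\Sigma)+O_\eta(N^{-1/2}),\qquad \Sigma=\sum_{j\in S}\Delta_j.$$

The integrand vanishes unless $\Sigma>\eta$. In that case, with $j,l$ ranging over $S$,

$$\sum_{j\ne l}\Delta_j\Delta_l\ge\eta\,\big(\Sigma-\max_j\Delta_j\big).$$

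Consequently

$$\ell(\tilde h,\tilde h+\Sigma)\le\sum_{j\in S}\ell(\tilde h,\tilde h+\Delta_j)+C_\eta\sum_{j\ne l\in S}\Delta_j\Delta_l.$$

The last sum has expectation $O(\varepsilon^2)$. By $(*)$ and the eigenvalue equation,

$$\mathbb E^\circ\big[\ell(\tilde h,\tilde h+\Delta_j)\,\big|\,j\in S\big]=\frac{\Lambda_\eta}{z}\,\ell(u_j,u_j+\Delta_j)+O_\eta(\Xi\Delta_j).$$

Summing over $j$ gives $\mathcal L\le\Lambda_\eta\mathcal L+C_\eta\varepsilon^2$, so $\mathcal L=O_\eta(\varepsilon^2)$. Since $\Delta_j^2\le\eta\Delta_j+2J(\Delta_j-\eta)_+$, we get

$$\mathbb E\,\mathrm{av}\,\Delta_j^2\le C\eta\varepsilon+C_\eta\varepsilon^2.$$

Let $N\to\infty$ and then $\eta\to0$.

**Step 2: linearization.** Put $\Sigma_1=H_1-H+\sum_{j\in S}\Delta_j$. Step 1 gives $\mathbb E\Sigma_1^2=o(\varepsilon)$. We have

$$G(\tilde h)\big(|\tilde h+\Sigma_1|-|\tilde h|\big)=|G(\tilde h)|\,\Sigma_1+O(\Sigma_1^2).$$

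Indeed, the remainder vanishes unless $|\tilde h|\le|\Sigma_1|$, and then $|G(\tilde h)|\lesssim|\Sigma_1|$.

By $(*)$, up to $o(\varepsilon)$ in $L^1$, the left side of Lemma 7 is therefore

$$z\,\mathrm{av}\Big\{\Delta_j\,\mathbb E_h|G(h+u_j)|-\big(|u_j+\Delta_j|-|u_j|\big)\mathbb E_hG(h+u_j)\Big\},$$

where $\mathbb E_h$ averages over $h\sim P$ only. Put

$$f(x)=\mathbb E|G(h+x)|-\mathrm{sign}(x)\,\mathbb EG(h+x).$$

The expression in braces is $\int_{u_j}^{u_j+\Delta_j}f+O(\Delta_j^2)$. The average of these integrals is $\langle f,v^\circ(H_1)-v^\circ(H)\rangle$. By Lemma 6 this equals $\langle f,g\rangle(\phi^\circ(H_1)-\phi^\circ(H))$, up to $O(N^{-1/3})$ in $L^1$.

Finally $f$ is even, and for $x>0$,

$$f(x)=2\int_0^Jg(y)\,\mathbb P(h<-x-y)\,dy.$$

Hence $z\langle f,g\rangle=\kappa$. ∎
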